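# Maximum Frequency and the Cost of Differential Privacy for Nested SQL Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient private mechanisms with near-optimal error are known for counts and sums over joins. SQL also has negation, outer joins, nested aggregates and joins on computed counts. We give mechanisms for a nonrecursive core of SQL with all of these features. They delete some rows and then run the unmodified query. The answer is $(\epsilon,\delta)$-differentially private, at the row level, on every database.

Let $\mu$ be the largest frequency of a join key, $n$ the database size, and $\lambda=\epsilon^{-1}\log(2+\epsilon/\delta)$. For a fixed query whose joins use stored keys and whose table-wide aggregates are sums of bounded width, $\mu^{O(1)}\lambda$ deletions suffice, independently of $n$. For arbitrary joins and aggregates, $2^{\mu^{O(1)}}\lambda$ deletions suffice for all queries of a fixed depth at once, provided keys are tested only for equality and other columns have fixed finite domains. Both mechanisms take time $2^{\mu^{O(1)}}\mathrm{poly}(n,\lambda)$.

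Assume that SAT needs randomized time $2^{m^{\Omega(1)}}$ on formulas of size $m$. We show that both deletion bounds then have the right dependence on $\mu$, up to its exponent, among all mechanisms with this running time whose accuracy is measured against nearby sub-databases. If user-defined aggregates are allowed, the polynomial bound also cannot be achieved in time $2^{\mu^{o(1)}}\mathrm{poly}(n,\lambda)$.

## 1. Introduction

Johnson, Near and Song [21] asked for differential privacy that works on the queries analysts write and the engines they already use. Their method, elastic sensitivity, rests on one statistic of the data: the maximum frequency of a join key. It covers counting queries over equijoins, provided the join keys come from stored tables.

Later work made the error for join counts nearly optimal on each instance [9, 10]. General SQL is harder. A query can negate a subquery, compare a group with a global average, or join two tables of counts. Such a query need not be monotone, and one row can change its answer by an amount that grows with the database, even when every key is rare. Black-box mechanisms handle such queries accurately, but they inspect $n^{\Omega(1/\epsilon)}$ sub-databases [28].

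This paper shows that maximum frequency governs the general problem too. When it is bounded, every query in our language has a polynomial-time private mechanism that returns the exact answer on a database missing $O(\lambda)$ rows. As it grows, the restriction to stored join keys separates a polynomial cost from an exponential one.

**Contributions.** Section 2 defines the two query classes used below. Hidden constants depend on the schema and on the query or its depth.

1. *General queries* may use arbitrary joins and aggregates, with keys tested only for equality and other columns drawn from fixed finite domains. We show that deleting $2^{\mu^{O(1)}}\lambda$ rows makes the exact answers to all such queries of a fixed depth jointly private (Theorem 1).

2. *Key-join queries* join on stored keys and use bounded-width sums as their table-wide aggregates. For these we reduce the number of deletions to $\mu^{O(1)}\lambda$ (Theorem 2). Negation, outer joins, arbitrary per-key aggregates and nested scalar subqueries are allowed. Both mechanisms take time $2^{\mu^{O(1)}}\mathrm{poly}(n,\lambda)$.

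3. We prove conditional lower bounds for every mechanism that answers correctly whenever $K$ deletions cannot change the answer (Theorem 3). Within the same running time, key-join queries need $K\ge\mu^{\Omega(1)}/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Joins on per-group counts need $K\ge2^{\mu^{\Omega(1)}}/\epsilon$ unless NP has randomized quasipolynomial algorithms. A third bound, which uses a user-defined aggregate and subexponential hardness of SAT, shows that the exponential running time of Theorem 2 is needed.

These results concern asymptotic cost. The exponents are large, and we have not implemented the mechanisms.

Section 2 states the requirements. Section 3 develops the tools, and Section 4 defines the mechanisms and proves them correct. Section 5 contains the lower bounds, and Section 6 discusses related work.

## 2. Requirements for General SQL

**Databases.** Fix a schema. A row has *attributes*, including its table name, and at most $\kappa$ *keys*, including a row identifier. A database $x$ is a finite set of rows, of total encoding length $n$. Neighboring databases differ by adding or removing one row.

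The frequency of a key value is the number of rows containing it. We write $\mu=\mu(x)$ for the maximum frequency, rounded up to $2$ if it is smaller. Up to a constant depending on the schema, $\mu$ is the largest of the metrics used in [21].

**Queries.** We use an aggregate calculus in the style of [20]. With $t,t'$ ranging over rows, its terms are

$$e ::= t.a \;\mid\; [t.k=t'.k'] \;\mid\; f(e,\dots,e) \;\mid\; F\{e : t\}.$$

Here $a$ is an attribute and $k,k'$ are key columns. The aggregate $F$ acts on the multiset of values of $e$ as $t$ ranges over all rows. Both $f$ and $F$ may be any polynomial-time functions. A filter is expressed by returning a null that $F$ ignores. A query is a term without free variables, and its *depth* is the nesting depth of its aggregates.

**Definition 1 (General query).** A general query is any query over a schema whose attributes have fixed finite domains.

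**Definition 2 (Key-join query).** In a key-join query, attributes may have arbitrary domains and keys may also be read as attributes. Every aggregate has one of two forms.

- A *linked aggregate* applies any $F$ over the rows $t$ with $t.k=t'.k'$, where $t'$ is an enclosing variable.
- A *global sum* is $\sum_t e$, where $e$ is an integer vector with no free variable except $t$. On databases of maximum frequency at most $D$, the bit length of $e$ must be bounded by a known polynomial in $D$.

Counts over key joins and sums of fixed-width columns satisfy this bound, as do histograms over a fixed list of labels. Correlated `NOT EXISTS`, outer joins and per-key `HAVING` conditions are linked aggregates. A join that matches unrelated groups by their counts is outside this syntax.

**Requirements.** We ask for the following.

- **Requirement 1: An unmodified query.** The mechanism prepares a sub-database $\tilde x\subseteq x$, and an ordinary engine returns $q(\tilde x)$.
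- **Requirement 2: Few deletions.** The bound $|x\setminus\tilde x|\le K$ always holds, with $K$ independent of $n$.
- **Requirement 3: Tractability.** For a fixed query and fixed $\mu$, the time is polynomial in $n$ and $\lambda$.

For a numerical query, the error is then at most the down sensitivity

$$DS_K(x)=\max\{|q(x)-q(y)| : y\subseteq x,\ |x\setminus y|\le K\}.$$

This is a standard benchmark [14, 28]. By group privacy, every $(1/K,\,1/(100K))$-private mechanism errs by at least $DS_K(x)/2$, with probability above $0.1$, on one of these databases $y$.

### 2.1 Existing Differential Privacy Mechanisms

| Mechanism | Queries | Instance-level optimality guarantee | Requirement 3 |
|---|---|---|---|
| Elastic sensitivity [21] | counts over key joins | no | yes |
| Residual sensitivity [10] | full conjunctive counts | yes | yes |
| R2T [9] | counts and sums over joins | yes | yes |
| Sens-o-Matic [28] | any function with finite real range | yes | no |
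| This work | Definitions 1 and 2 | yes, with $K$ depending on $\mu$ | yes |

**Join mechanisms.** The first three methods exploit the structure of counts and sums over joins. Their running times are polynomial even for large $\mu$, and they remain preferable for the queries they cover.

**Privacy wrappers.** The closest result is that of Linder, Raskhodnikova, Smith and Steinke [28]. For any function with finite range $\mathcal Y\subset\mathbb R$, their pure private mechanism has error at most $DS_K(x)$ with probability $1-\beta$, for $K=O(\epsilon^{-1}\log(|\mathcal Y|/\beta))$. It makes $n^{O(K)}$ evaluations, which they show is essentially necessary for black boxes. We use the structure of SQL to remove $1/\epsilon$ from the exponent.

## 3. Local Statistics

### 3.1 Motivation

A SQL query is determined by sums of quantities that each depend on a small neighborhood of one row. Adding independent noise to these sums is private. However, the noisy sums may match no nearby database, and the rest of the query can magnify the mismatch without limit.

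We therefore add noise only in directions that deletions can produce many times over. We first remove every row that could ever cause a change outside those directions. We then release a noisy value and edit the remaining database to attain it exactly.

### 3.2 Background

A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. We assume $0<\epsilon\le1$ and $0<\delta<1/2$. We use adaptive composition, post-processing and group privacy [11]. The last says that, for databases $k$ steps apart,

$$\Pr[M(y)\in S]\le e^{k\epsilon}\big(\Pr[M(x)\in S]+k\delta\big).\tag{1}$$

**Bounded noise.** Suppose we make at most $T$ releases of sensitivity at most $B$. Rounding the truncated Laplace distribution [16] gives integer noise $\xi$ with $|\xi|=O(TB\lambda)$ always. For every integer $|e|\le B$, the variables $\xi$ and $\xi+e$ are $(\epsilon/T,\delta/T)$-indistinguishable. We count drawing $\xi$ as one operation.

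**Selection.** Consider a public list of at most $2^b$ candidates with scores of sensitivity $B$, rounded down to integers. Halve the list $b$ times, each time keeping the half with the larger noisy maximum. Then release the survivor's noisy score. This takes $2b+1$ releases. The final estimate is always within $O(b)$ times the noise bound of both the survivor's score and the best score.

### 3.3 Definition of Local Statistics

The *row graph* joins two rows that share a key value. At maximum frequency $D$, a ball of radius $\rho$ has at most $(\kappa D)^\rho$ rows.

**Definition 3 (Local program).** An $r$-local statistic is a function $c(y)=\sum_{t\in y}f(t,y)$ whose summand is an integer vector determined by $t$ and its radius-$r$ ball in $y$. An $(h,r)$-local program computes $z_j=c_j(y)$ for $j=1,\dots,h$, where the $r$-local statistic $c_j$ may depend on $z_1,\dots,z_{j-1}$. Its *transcript* is $(z_1,\dots,z_h)$.

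We take $h,r\ge1$ to be constants. Let $s$ be the total dimension of the transcript, and let $2^w$ bound the entries of every summand in absolute value. Fix a database $x$ of maximum frequency at most $D$, and put

$$B=(\kappa D)^{(2h+6)r},\qquad A=2^{w+1}B .$$

From now on, distances are measured in $x$. Let $N(t)$ be the ball of radius $2r$ around $t$. Two rows are *far* if their distance exceeds $6r$.

**Definition 4 (Marginals and patches).** Fix an $r$-local statistic $c$ and a set $y\subseteq x$. The *marginals* of $t$ within $y$ are

$$V_t(y)=\{c(y')-c(y'\setminus\{t\}) : t\in y'\subseteq y\}.$$

A *patch* at $t\in x$ replaces $y\cap N(t)$ by any $Y\subseteq N(t)$. Its *effect* is the resulting change in $c$. We write $W_t(y)$ for the set of these effects.

A patch may restore deleted rows of $x$. The trivial patch has effect $0$.

For a family $G$ of vectors, define $\mathrm{Span}(G)=\{\sum_{g\in G}e_gg : e_g\in\{-1,0,1\}\}$.

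### 3.4 Example: Comparing Two Counts

```sql
WITH F AS (SELECT COUNT(*) AS n FROM legs a WHERE NOT EXISTS
            (SELECT * FROM legs b WHERE b.dst = a.src)),
     L AS (SELECT COUNT(*) AS n FROM legs a WHERE NOT EXISTS
            (SELECT * FROM legs b WHERE b.src = a.dst))
SELECT COUNT(*) FROM F JOIN L ON F.n = L.n
```

This query tests whether there are equally many first legs and last legs. Elastic sensitivity rejects it. It is a function of two global sums, so it can be written as a key-join query.

If `src` and `dst` are each unique, the legs form paths and cycles. The two counts then agree on every sub-database, yet independent noise would usually make them differ. All marginals in this case are multiples of $(1,1)$, so our mechanisms add noise only in that direction.

Suppose the data also contains a handful of forks. Marginals with unequal coordinates are now possible but rare, and the mechanisms discard the rows that have them before adding noise. If such marginals are common, they become noise directions instead.

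### 3.5 SQL Queries Are Determined by Local Programs

**Lemma 1.** On databases of maximum frequency at most $D$:

(a) The answers to all general queries of depth at most $d$ are determined by one $r$-local statistic, where $r=(3^d-1)/2$. Its summands are unit vectors in dimension $2^{D^{O(1)}}$.

(b) The answer to a fixed key-join query is determined by the transcript of a local program with $s,w\le D^{O(1)}$.

*Proof.* **Case (a).** View a database as a structure on its rows. It has a unary relation for each combination of attribute values and a binary equality relation for each pair of key columns. Its radius-$r$ *census* counts the rows with each isomorphism type of radius-$r$ neighborhood. There are $2^{D^{O(1)}}$ types.

That the census determines the answers is the known Hanf locality of aggregate queries [20]. It follows from this fact [27, Chapter 4]. Suppose two structures have the same radius-$\rho$ census, and tuples $\bar a,\bar b$ have isomorphic $(3\rho+1)$-neighborhoods. Then there is a bijection $\sigma$ between the structures such that $\bar at$ and $\bar b\sigma(t)$ have isomorphic $\rho$-neighborhoods for every $t$.

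Take two databases with the same radius-$r$ census. By induction on terms, a term of depth $i\le d$ takes equal values on tuples with isomorphic $(3^i-1)/2$-neighborhoods. In the aggregate step, $\sigma$ shows that the two multisets are equal.

**Case (b).** Let round $j$ compute the global sums of nesting height $j$, with inner global sums replaced by their known values. The remaining variables are reached from $t$ through a bounded number of key equalities, so each summand is local. Clip the summands at the bound in Definition 2. This leaves the true computation unchanged, and it makes the bound hold for arbitrary substituted values. ∎

**Lemma 2 (Locality).** Let $c$ be $r$-local and let $y\subseteq x$.

(a) The vector $c(y)-c(y\setminus\{t\})$ depends only on $y\cap N(t)$.

(b) The effect of a given patch at $t$ depends only on the part of $y$ within distance $4r$ of $t$. Its entries are at most $A$ in absolute value.

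(c) The effects of patches at pairwise far rows add.

(d) If $v\in V_t(y')$ for some $y'\subseteq x$, then two patches of $y$ at $t$ have effects $b$ and $b+v$, for some $b$. Both insert only rows of $y'$.

*Proof.* Treat the summand of an absent row as zero. Each summand is then determined by the part of $y$ in that row's radius-$r$ ball in $x$. Deleting $t$ affects only summands within distance $r$, and a patch affects only those within distance $3r$. This gives (a) and (b). No summand is affected by two far patches, which gives (c).

For (d), part (a) shows that $v$ is the marginal of $t$ in some $Y\subseteq y'\cap N(t)$. Use the patches $Y\setminus\{t\}$ and $Y$. ∎

Both mechanisms *clean* the database. Given public $r$-local statistics $C_j$ and public sets $F_j\subseteq\mathrm{Span}(G_j)$, for $j\le h$, put

$$x_0=x,\qquad x_j=\{t\in x_{j-1}: V_t(x_{j-1})\subseteq F_j\}.\tag{2}$$

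At stage $j$, marginals and patch effects refer to $C_j$.

**Lemma 3 (Stability).**

(a) If $y,y'\subseteq x_j$, then $C_j(y)-C_j(y')$ is an integer combination of $G_j$ with coefficients at most $|y\triangle y'|$ in absolute value.

(b) Let $x,x'$ be neighbors, both of maximum frequency at most $D$. Outside a set of at most $B$ rows, they agree on membership in each $x_j$, on the sets $V_t(x_{j-1})$ and $W_t(x_j)$, and on which pairs are far.

(c) Releasing $C_j(x_j)+\sum_{g\in G_j}\xi_gg$, with independent noise $\xi_g$, costs at most $|G_j|$ releases of sensitivity $B$.

*Proof.* For (a), pass from $y$ to $y'$ one row at a time. Each step is plus or minus a marginal within $x_{j-1}$ of a row in $x_j$. It therefore lies in $\mathrm{Span}(G_j)$.

For (b), let $t^*$ be the extra row and measure distance in the larger database. By Lemma 2(a) and induction, $x_j$ and $x'_j$ agree beyond distance $2rj$ from $t^*$. Lemma 2(a,b) then gives agreement of $V_t$ and $W_t$ beyond distance $(2j+4)r$. Farness can change only for rows within distance $6r$ of $t^*$. The ball of radius $(2h+6)r$ contains all the exceptions.

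For (c), apply (a) in each database, passing through $x_j\cap x'_j$. By (b), $C_j(x'_j)-C_j(x_j)=\sum_ge_gg$ with $|e_g|\le B$. The two releases are thus the same function of $\xi$ and of $\xi+e$. ∎

## 4. Differential Privacy by Deleting Rows

It is enough to design mechanisms for a known frequency bound.

**Lemma 4 (Choosing the frequency bound).** Suppose that for every $D$ we have a deletion procedure whose public output is private between neighbors of maximum frequency at most $D$. Then there is one that is private on all databases. It deletes $O(\mu^2\lambda)$ rows and then calls the given procedure with some $D\le2\mu$, with $\lambda$ increased by a factor $O(D)$.

*Proof.* Let $x^{\le D}$ consist of the rows whose keys all have frequency at most $D$ in $x$. Adding a row changes at most $k=\kappa D+1$ rows of $x^{\le D}$. It also changes $|x\setminus x^{\le D}|$ by at most $k$.

For $D=2,4,8,\dots$, release this last number with budget $(\epsilon/(2D),\delta/(2D))$ and noise bound $E_D=O(D^2\lambda)$. Stop when the result is at most $E_D$. This happens at some $D\le2\mu$ and costs at most $(\epsilon/2,\delta/2)$. At that point $|x\setminus x^{\le D}|\le2E_D$.

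Run the given procedure on $x^{\le D}$ with budget $(\epsilon/(2k),\delta/(4k))$. The truncations of two neighbors are joined by at most $k$ steps through their intersection, all of maximum frequency at most $D$. By (1), this call costs at most $(\epsilon/2,\delta/2)$. ∎

### 4.1 General Queries

Let $c$ be the census from Lemma 1(a), and take $h=1$. Let $\mathcal V$ be the set of integer vectors of $\ell_1$ norm at most $2B$. It contains every marginal and patch effect, and it has size $S=2^{D^{O(1)}}$. Let the integer $E=O(S^2B\lambda)$ be the noise bound for $3S^2$ releases, and put $\theta=5BS^2E$.

**Definition 5 (Census mechanism).**

1. For each $v\in\mathcal V$, release a noisy count of the rows $t$ with $v\in V_t(x)$. Let $G$ contain the vectors whose noisy count is at least $\theta$.
2. Let $y=\{t\in x: V_t(x)\subseteq G\}$.
3. For each $g\in G$ and $u\in\mathcal V$, release a noisy count of the rows $t\in x$ with $u,u+g\in W_t(y)$. Let $u_g$ maximize this count.
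4. Release $Z=c(y)+\sum_g\xi_gg+E\sum_g(2u_g+g)$.
5. For each $g$, apply to $y$ exactly $E-\xi_g$ patches of effect $u_g$ and $E+\xi_g$ patches of effect $u_g+g$. Place all patches at pairwise far rows. Call the result $\tilde x$.

**Theorem 1.** Fix a schema with finite attribute domains and a depth $d$. There is an algorithm that, on every database $x$, produces $\tilde x\subseteq x$ with $|x\setminus\tilde x|\le2^{\mu^{O(1)}}\lambda$, in time $2^{\mu^{O(1)}}\mathrm{poly}(n,\lambda)$. The answers on $\tilde x$ to all general queries of depth at most $d$ are jointly $(\epsilon,\delta)$-differentially private.

*Proof.* By Lemma 4, assume the maximum frequency is at most $D$. By Lemma 3(b,c), steps 1, 3 and 4 amount to at most $3S^2$ releases of sensitivity $B$. Thus $Z$ is private.

Each $g\in G$ is a marginal of at least $\theta-E$ rows. By Lemma 2(d), each of these rows is counted in step 3 for some $u$. The true count for $u_g$ is therefore at least $(\theta-E)/S-2E\ge2BSE$.

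Step 5 needs at most $2SE$ rows, and each chosen row rules out at most $B$ rows. A greedy choice therefore succeeds. Lemma 2(c) gives $c(\tilde x)=Z$, so by Lemma 1(a) every answer is a function of $Z$.

Step 2 deletes at most $S(\theta+E)$ rows, and step 5 deletes at most $2BSE$. Each set $V_t$ or $W_t$ is computed by trying at most $2^B$ subsets. The stated bounds follow. ∎

### 4.2 Key-Join Queries

A polynomial bound requires two changes. There can be exponentially many distinct marginals, so we combine several patches to produce each noise direction. Also, an inner sum determines which statistic the next round computes. We must therefore fix its value first and preserve it while adding noise to the outer sums.

**Small vectors.** Put $p=D+s+w$. Choose an integer $L\ge2$ with $L=O(p^2)$ and

$$2^L>(2AL^{2h+1}+1)^{s+1}.$$

Call an integer vector of dimension at most $s+1$ *small* if its entries are at most $AL^{2h}$ in absolute value. In a given dimension, sums of at most $L$ small vectors take fewer than $2^L$ values. Hence a family of small vectors with distinct subset sums, called *dissociated*, has fewer than $L$ members.

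**Lemma 5.** Consider an indexed family of small vectors of the same dimension, and an integer $M\ge1$.

(a) If it has more than $ML$ members, then some member lies in the span of each of $M$ disjoint subfamilies of size below $L$.

(b) If it has at least $2ML^2$ members, then $M$ disjoint nonempty subfamilies of size at most $L$ have the same sum.

*Proof.* For (a), remove a maximal dissociated subfamily $M$ times. Some member remains, and maximality puts it in each of the $M$ spans.

For (b), there are at least $(2ML)^L$ subfamilies of size $L$. More than $(ML)^L\ge L!\,M^L$ of them share a sum. The sunflower lemma [12] says that more than $L!\,M^L$ sets of size $L$ include $M+1$ whose pairwise intersections all coincide. Remove that common intersection from each. ∎

**Definition 6 (Supply).** Give each row a menu of vectors, and fix a length bound $\ell$. A *representation* of $u$ is a nonempty set of at most $\ell$ pairwise far rows, with one menu entry from each, summing to $u$. The *supply* of $u$ is the least total weight of a nonnegative weighting of the rows that gives every representation weight at least $1$.

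**Lemma 6.**

(a) If $u$ has $M$ disjoint representations, its supply is at least $M$.

(b) If a set $X$ of rows has size below the supply of $u$, some representation avoids $X$. If the supply is at least $|X|+MB\ell$, there are $M$ representations that avoid $X$ and are far from one another.

(c) If two systems have the same representations avoiding some set of at most $B$ rows, their supplies differ by at most $B$.

*Proof.* Part (a) is immediate. For (b), a set meeting every representation gives a feasible $0/1$ weighting. The second claim follows greedily, since each chosen representation rules out at most $B\ell$ rows. For (c), take an optimal weighting of one system and give the exceptional rows weight $1$. ∎

At stage $j$ we use two systems.

- *Marginal supply* uses the menus $V_t(x_{j-1})\cup-V_t(x_{j-1})$ and length $L$.
- *Patch supply* uses the menus $W_t(x_j)$, for all $t\in x$, and length $L^{2j}$.

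By Lemmas 3(b) and 6(c), both have sensitivity at most $B$.

**Plans.** A *plan* $\Pi$ is a list of entries $(u,\tau)$, each calling for $\tau$ applications of the effect $u$. Its value is $\mathrm{val}(\Pi)=\sum\tau u$.

**Parameters.** The mechanism below makes $O(L)$ selections, each among $2^{O(L)}$ candidates. It also makes $h$ releases of the kind in Lemma 3(c). We can therefore fix a positive integer $E=p^{O(1)}\lambda$ that bounds all noise values and all errors of selection estimates, within a total budget of $(\epsilon,\delta)$. Set

$$Q=2^{h+4}BL^{2h+2},\qquad m_h=Q^{h+1}E,\qquad \theta_j=Q^{h+1}m_j,\qquad m_{j-1}=Q\theta_j .$$

All these numbers are at most $p^{O(1)}\lambda$.

**Definition 7 (Key-join mechanism).** Stage $j=1,\dots,h$ starts with a public target $Z_{j-1}=(z_1,\dots,z_{j-1})$, which is empty for $j=1$. The target determines the statistic $C_j=(c_1,\dots,c_j)$. Let $\pi$ drop the coordinates of $c_j$.

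1. **Find directions.** Start with $G_j=\emptyset$. Select a small vector outside $\mathrm{Span}(G_j)$, scored by marginal supply. If the estimate is at least $\theta_j$, add the vector to $G_j$ and repeat. Otherwise, or if no candidate remains, stop.

2. **Clean.** Form $x_j$ by (2), with $F_j=\mathrm{Span}(G_j)$.

3. **Find offsets.** For each $g\in G_j$, select a vector $u_g$, scored by the smaller of the patch supplies of $u_g$ and $u_g+g$. Both vectors must be small. If $j>1$, then $\pi u_g$ must also be an integer combination of $G_{j-1}$ with coefficients at most $BL^2$ in absolute value. Let $\Pi_j^0$ consist of the entries $(u_g,m_j)$ and $(u_g+g,m_j)$.

4. **Release** $R_j=C_j(x_j)+\sum_{g\in G_j}\xi_{j,g}\,g$.

5. **Correct** (if $j>1$). Find integers $|e_g|\le m_{j-1}/2$ with
$$\pi\big(R_j+\mathrm{val}(\Pi_j^0)\big)+\sum_{g\in G_{j-1}}e_gg=R_{j-1}.$$
In $\Pi_{j-1}$, transfer $e_g$ units of count from the entry for $u_g$ to the entry for $u_g+g$.

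6. **Lift** (if $j>1$). For each entry $(u,\tau)$ of the corrected plan, select an integer $0\le\ell\le L^2$ and small vectors $U,U'$ with $\pi U=\ell u$ and $\pi U'=(\ell+1)u$. The score is the smaller of their patch supplies. Replace the entry by $(U,a)$ and $(U',b)$, where $a\ell+b(\ell+1)=\tau$ and $a,b$ are integers in $[\tau/(4L^2),\tau]$.

7. **Set the target.** Let $\Pi_j$ consist of $\Pi_j^0$ and the lifted entries. Put $Z_j=R_j+\mathrm{val}(\Pi_j)$.

After stage $h$, transfer $\xi_{h,g}$ units of count from $u_g$ to $u_g+g$ for each $g\in G_h$. Execute the resulting plan on $x_h$, using representations that are far from one another. Call the result $\tilde x$.

Each $G_j$ is dissociated by construction, so $|G_j|<L$. The integers $e_g,a,b$ are chosen by a fixed rule from public values alone. An entry is *born* at stage $i$ if it belongs to $\Pi_i^0$ or descends from an entry of it.

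### 4.3 Proof of Correctness

We show that every step succeeds for every outcome of the noise.

**Lemma 7 (Cleaning).** $|x_{j-1}\setminus x_j|\le2BL\theta_j$.

*Proof.* When step 1 stops, every small vector outside $\mathrm{Span}(G_j)$ has marginal supply below $\theta_j+E<2\theta_j$.

Suppose the bound fails. Then more than $2L\theta_j$ deleted rows are pairwise far. Choose for each a marginal outside $\mathrm{Span}(G_j)$. By Lemma 5(a), one of these nonzero vectors has $2\theta_j$ disjoint representations. This contradicts Lemma 6(a). ∎

**Lemma 8 (Offsets).** For $g\in G_j$, both $u_g$ and $u_g+g$ have patch supply at least $\theta_j/Q$.

*Proof.* Put $M=2\theta_j/Q$. The marginal supply of $g$ is at least $\theta_j/2\ge(2ML^2)BL$. By Lemma 6(b), $g$ has $2ML^2$ representations that are far from one another.

Apply Lemma 2(d) at each of their rows, exchanging the two patches where the marginal has a minus sign. The $i$th representation then has two settings, whose total effects on $x_j$ are $b_i$ and $b_i+g$.

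By Lemma 5(b), there are $M$ disjoint nonempty groups of at most $L$ indices whose $b_i$ have a common sum $u$. Each group represents $u$. After one of its settings is switched, it represents $u+g$. Both vectors are thus small and have patch supply at least $M$.

Each group involves at most $L^2$ patches, and these insert only rows of $x_{j-1}$. For $j>1$, Lemma 3(a) shows that $\pi u$ meets the condition in step 3. So $u$ is a candidate, and the selected score is at least $M-2E\ge\theta_j/Q$. ∎

**Lemma 9 (Correction).** The integers required in step 5 exist.

*Proof.* The vector $\pi(R_j+\mathrm{val}(\Pi_j^0))-R_{j-1}$ equals

$$C_{j-1}(x_j)-C_{j-1}(x_{j-1})-\sum_{g\in G_{j-1}}\xi_{j-1,g}\,g+\sum_{g\in G_j}\big((\xi_{j,g}+m_j)\pi g+2m_j\pi u_g\big).$$

Each $g\in G_j$ has positive supply, so it is a signed sum of at most $L$ marginals within $x_{j-1}$. By Lemma 3(a), $\pi g$ is a combination of $G_{j-1}$ with coefficients at most $L$ in absolute value.

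Bound the first difference by Lemmas 3(a) and 7, and bound $\pi u_g$ by the condition in step 3. The whole vector is then an integer combination of $G_{j-1}$ whose coefficients have absolute value at most

$$2BL\theta_j+E+L\big((E+m_j)L+2m_jBL^2\big)\le7BL^3\theta_j\le m_{j-1}/2.\qquad∎$$

**Lemma 10 (Lifting).** Step 6 can be carried out. After stage $j$, an entry born at stage $i$ has count in $[m_i/Q^{j-i},\,2m_i]$ and patch supply at least $\theta_i/Q^{j-i+1}$.

*Proof.* We use induction on $j$. The case $j=i$ follows from Lemma 8. Let $j>i$, and consider an entry $(u,\tau)$ about to be lifted.

**Counts.** Correction changes a count by at most half, and only before its first lift. Hence $m_i/(2Q^{j-i-1})\le\tau\le2m_i$, and in particular $\tau\ge8L^4$.

If $\ell=0$, take $a=b=\tau$. Otherwise choose $b\equiv\tau\pmod\ell$ in $[\tau/(4L^2),\,\tau/(4L^2)+\ell]$. Then

$$b(\ell+1)\le\tau/2+2L^4\le3\tau/4 .$$

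So $a=(\tau-b(\ell+1))/\ell$ is an integer in the required range. Since $Q\ge8L^2$, the new counts satisfy the claim.

**Supply.** Put $\alpha=\theta_i/Q^{j-i}$ and $M=2\alpha/Q$. After stage $j-1$, the patch supply of $u$ is at least $\alpha$, and $\alpha\ge Q^3\theta_j$. Let $X$ be the set of rows within distance $4r$ of $x_{j-1}\setminus x_j$. Lemma 7 gives $|X|\le2B^2L\theta_j\le\alpha/2$.

We also have $3ML^3\cdot BL^{2j-2}\le\alpha/2$. By Lemma 6(b), $u$ has $3ML^3$ representations that avoid $X$ and are far from one another. Apply their patches to $x_j$, and let $a_1,a_2,\dots$ be their total effects on $C_j$. By Lemma 2(b), each of these vectors projects to $u$.

Append a coordinate $1$ to each vector and apply Lemma 5(a). For one vector $a_*$ of the family we obtain $2ML^2$ identities

$$(a_*,1)=\sum_{v\in I_k^+}(a_v,1)-\sum_{v\in I_k^-}(a_v,1).$$

All the index sets are disjoint, $|I_k^+|+|I_k^-|<L$, and $I_k^+\ne\emptyset$.

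Now apply Lemma 5(b) to the vectors $\sum_{v\in I_k^-}(a_v,1)$. It gives $M$ disjoint nonempty groups of at most $L$ identities with a common sum $(U,\ell)$. Here $0\le\ell\le L^2$ and $\pi U=\ell u$.

Each group involves a nonempty set of at most $L^{2j}$ pairwise far rows. Using the patches of its sets $I_k^-$, with trivial patches elsewhere, represents $U$. Exchanging one $I_k^-$ for $I_k^+$ represents $U'=U+a_*$, and $\pi U'=(\ell+1)u$.

So some candidate has score at least $M$. The selected score is at least $M-2E\ge\alpha/Q$. ∎

**Lemma 11 (Execution).** The final plan can be executed. The program's transcript on $\tilde x$ is $Z_h$, and $|x\setminus\tilde x|\le p^{O(1)}\lambda$.

*Proof.* The final transfer keeps the affected counts in $[0,2m_h]$. The plan has at most $2^{h+1}L$ entries. Execute them in order of decreasing birth stage.

While an entry born at stage $i$ is being executed, the representations already chosen rule out at most

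$$2^{h+1}L\cdot2m_i\cdot L^{2h}B<Qm_i$$

rows. By Lemma 10, the entry's supply is at least $\theta_i/Q^h=Qm_i$. Lemma 6(b) provides another representation.

By Lemma 2(c),

$$C_h(\tilde x)=C_h(x_h)+\sum_g\xi_{h,g}\,g+\mathrm{val}(\Pi_h)=Z_h .$$

Steps 5 and 6 ensure that $\pi Z_j=Z_{j-1}$. Hence the first round on $\tilde x$ returns $z_1$. The second round therefore uses the same statistic $c_2$ as the mechanism did, and it returns $z_2$. Continuing in this way gives the whole transcript.

Cleaning deletes at most $2hBL\theta_1$ rows, and the patches delete at most $Qm_1$. ∎

### 4.4 Efficiently Calculating Supply

**Lemma 12.** The mechanism of Definition 7 runs in time $2^{p^{O(1)}}\mathrm{poly}(n,\lambda)$.

*Proof.* Each menu is found by trying at most $2^B$ subsets. Supply is the value of a linear program. By the ellipsoid method [18], it suffices to find a representation of least weight for given nonnegative row weights.

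There are fewer than $2^L$ menu vectors. For each one, keep the $B\ell$ lightest rows that offer it, where $\ell\le L^{2h}$ is the length bound. Suppose a representation uses a row that was not kept for its vector. Its other rows rule out at most $B(\ell-1)$ kept rows, so a kept row can replace it at no greater weight. Exhaustive search over the kept rows therefore finds an optimum, in time $2^{p^{O(1)}}$. The same search, with $0/1$ weights, finds the representations used in execution.

All candidate lists can be enumerated in time $2^{p^{O(1)}}$. Step 5 is an integer program in fewer than $L$ variables. It can be solved in time $L^{O(L)}$ times a polynomial in its bit length [22]. ∎

**Main theorem.** We can now combine the lemmas.

**Theorem 2.** Fix a key-join query $q$. There is an algorithm that, on every database $x$, produces $\tilde x\subseteq x$ such that $q(\tilde x)$ is $(\epsilon,\delta)$-differentially private and

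$$|x\setminus\tilde x|\le\mu^{O(1)}\cdot\frac1\epsilon\log\Big(2+\frac\epsilon\delta\Big)$$

always holds. It runs in time $2^{\mu^{O(1)}}\mathrm{poly}(n,\lambda)$.

*Proof.* By Lemmas 4 and 1(b), it suffices to treat a local program with $p=D^{O(1)}$ on databases of maximum frequency at most $D$.

Fix any history of public outputs. Given that history, every selection score has sensitivity at most $B$, and Lemma 3(c) covers $R_j$. On histories that cannot occur, let a failed public calculation return a default value. Adaptive composition shows that the public outputs are jointly private.

The target $Z_h$ is a function of these outputs. By Lemma 11, it determines $q(\tilde x)$. Lemmas 11 and 12 give the two bounds. ∎

### 4.5 Privacy Budget and Multiple Queries

Under Theorem 1, the budget is spent once. An analyst may then ask any number of adaptively chosen general queries of depth at most $d$.

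Under Theorem 2, a declared workload of $k$ queries of bounded size can be combined into one program, which multiplies $s$ by $k$. The cost is $(\mu k)^{O(1)}\lambda$ deletions and time $2^{(\mu k)^{O(1)}}\mathrm{poly}(n,\lambda)$. In both cases, all answers are consistent with a single sub-database.

### 4.6 Discussion of Limitations

The sub-database $\tilde x$ contains real rows and must remain secret. Only the covered answers are private. Deletion preserves uniqueness constraints but may leave dangling foreign keys.

Our language has no recursion. General queries cannot order or output keys, and the constants in Theorem 1 depend on the attribute domains. Key-join queries do not include a table-wide `MAX` over an unbounded domain. Both theorems require $\delta>0$.

## 5. Lower Bounds

The bounds in this section apply to all mechanisms, whether or not they work by deleting rows.

**Definition 8 (Deletion factor).** For a Boolean query $q$, a database is *$K$-settled* if no deletion of at most $K$ rows changes its answer. Let $\phi$ be nondecreasing. A mechanism has *deletion factor* $\phi$ if, given $\epsilon$, it is $(\epsilon,\epsilon/100)$-private and returns $q(x)$ with probability at least $0.9$ whenever $x$ is $\phi(\mu)/\epsilon$-settled.

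Theorems 1 and 2 give deletion factors $2^{\mu^{O(1)}}$ and $\mu^{O(1)}$. With unlimited time, a constant factor is possible for every Boolean query [28]. The obstacles below are therefore computational. Our reductions let $\epsilon$ shrink with the input size.

**Theorem 3.** There are fixed Boolean queries $q_1,q_2,q_3$ and a constant $\gamma>0$ with the following properties.

(a) The query $q_1$ is a key-join query. A mechanism for it with deletion factor $O(\mu^\gamma)$ and time $f(\mu)\,\mathrm{poly}(n/\epsilon)$, for any function $f$, implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) The query $q_2$ is a general query that joins on per-group counts. A mechanism for it with deletion factor $2^{O(\mu^{1/5})}$ and time $2^{\mu^{O(1)}}\mathrm{poly}(n/\epsilon)$ puts NP in randomized quasipolynomial time.

(c) The query $q_3$ is a key-join query with a user-defined aggregate. A mechanism for it with deletion factor $\mu^{O(1)}$ and time $\mathrm{poly}(n/\epsilon)$ puts NP in randomized quasipolynomial time. One with deletion factor $2^{\mu^{o(1)}}$ and time $2^{\mu^{o(1)}}\mathrm{poly}(n/\epsilon)$ solves SAT on formulas of size $m$ in randomized time $2^{O(m^\beta)}$, for every $\beta>0$.

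*Proof.* From a formula $\psi$ of size $m$, each case builds a database $x$ of maximum frequency at most $D$, numbers $k,\Gamma$ and a bit $b$ such that:

- if $\psi$ is unsatisfiable, then $x$ is $\Gamma k$-settled with answer $b$;
- if $\psi$ is satisfiable, then deleting some set of at most $k$ rows leaves a $\Gamma k$-settled database with answer $1-b$.

Suppose $\phi(D)\le\Gamma$, and run the mechanism on $x$ with $\epsilon=1/k$. If $\psi$ is unsatisfiable, it returns $1-b$ with probability at most $0.1$. If $\psi$ is satisfiable, (1) makes this probability at least $0.9/e-0.01>0.3$. Repetition decides satisfiability.

**Case (a).** We use the following form of the PCP theorem with parallel repetition [3, 15, 29]. There is a constant $0<\eta\le1$ such that, for each $\ell\ge1$, one can build from $\psi$ a label cover instance in time $m^{O(\ell)}$. Each vertex has $2^{O(\ell)}$ possible labels, and each edge lists the label pairs it accepts. If $\psi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-2\eta\ell}$ fraction. After duplicating vertices, the graph is bipartite and $15^\ell$-regular.

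Let the graph have $k$ vertices and $T=15^\ell k/2$ edges. Put $\Gamma=2^{\eta\ell}/8$ and $K=\Gamma k$, so that $K\le T/10$.

Create a row `Edge(e)` for each edge and a row `Label(a)` for each vertex–label pair. Create a row `Pair(e,a,a')` for each accepted pair. All three columns are keys, so $D=2^{O(\ell)}$.

An `Edge` row is *covered* if one of its `Pair` rows is present while both corresponding `Label` rows are absent. Let $q_1=1$ when at least one eighth of the present `Edge` rows are uncovered.

If $\psi$ is satisfiable, delete the $k$ labels of a satisfying labeling. After at most $K$ more deletions, at most $K$ edges are uncovered and at least $T-K>8K$ remain. The answer is settled at $0$.

If $\psi$ is unsatisfiable, delete any set of at most $K$ rows. At most $k/4$ vertices lose more than $4\Gamma$ labels, and they meet at most $T/2$ edges. Give each other vertex a uniformly random deleted label, or an arbitrary label if it lost none.

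A covered edge between such vertices is satisfied with probability at least $1/(16\Gamma^2)$. There are therefore at most $16\Gamma^22^{-2\eta\ell}T=T/4$ of these edges. At least $T/4-K\ge T/8$ uncovered edges remain, so the answer is settled at $1$.

For large $\ell$ we have $\Gamma\ge D^{2\gamma}$, for a constant $\gamma>0$. Taking $\ell$ to be a sufficiently large constant proves (a).

**Case (b).** Start from the preceding database with $\ell=\lceil\log m\rceil$. It has $2^{O(\ell^2)}$ key values. Name them by distinct nonempty subsets of $\{1,\dots,H\}$, where $H=O(\ell^2)$.

Replace each row by a *block*. For each of its key columns, and each $i$ in the name of that column's value, the block has a *slot* of $i$ rows sharing a fresh key. Attributes record the original table and column, and they mark one row as the block's head. All rows of the block share another fresh key. They are also linked in a directed cycle by identifier and successor keys. The maximum frequency is $D=O(H^2)=O(\ell^4)$.

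After deletions, a block is intact exactly when it is nonempty and every remaining row has its successor. Two columns of intact blocks encode the same value exactly when they have the same set of slot sizes. Both conditions are expressible by fixed general terms, the second by a join on counts.

Let $q_2$ evaluate $q_1$ on the database encoded by the intact blocks, with each block represented by its head. One deletion removes at most one encoded row, and any encoded row can be removed by one deletion. Both properties of the reduction therefore carry over, with the same $k$ and $\Gamma$.

Now $\Gamma=2^{\Omega(\ell)}$ exceeds $2^{O(D^{1/5})}$ for large $m$. The total running time is $2^{\ell^{O(1)}}$, which proves (b).

**Case (c).** There are binary codes that encode $m$ bits as $N=\mathrm{poly}(m)$ bits, with the following decoder [19]. Given any word, it lists in polynomial time all messages whose codewords agree with that word in at least a $1/2+1/(4m)$ fraction of positions.

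Put $\Omega=\{1,\dots,N\}\times\{0,1\}$ and fix $3\le j\le m$. Create one row for each point of $\Omega^j$ and each axis-parallel line through it. The row's keys identify the point and the line. Its attributes hold $\psi$, $j$ and the point's position on the line. We may take $D=2N$, and $n=m^{O(j)}$.

A point is *missing* if fewer than $j$ of its rows remain. The missing positions $Z\subseteq\Omega$ of a line define two words. If $Z$ contains exactly one of $(i,0)$ and $(i,1)$, both words have that bit at position $i$. Otherwise the first word has $0$ and the second has $1$.

Let $q_3=1$ if, for the line of some remaining row, decoding either word produces a satisfying assignment of $\psi$. This is a function of one global count with nested linked aggregates. If $\psi$ is unsatisfiable, the answer is $0$ on every sub-database.

Otherwise let $c$ be the codeword of a satisfying assignment, and put $S=\{(i,c_i):1\le i\le N\}$. Delete one row of each of the $k=N^j$ points in $S^j$. Suppose further deletions make the answer $0$. Then every line satisfies

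$$|Z\cap S|-|Z\setminus S|<N/(2m).\tag{3}$$

If the line has no remaining row, the left side is $0$. Otherwise, its two words have average agreement $1/2+(|Z\cap S|-|Z\setminus S|)/(2N)$ with $c$, and neither decodes to the assignment. This proves (3).

Partition $\Omega^j$ into $2^j$ boxes whose factors are $S$ or $\Omega\setminus S$. By (3), changing one factor from $S$ to its complement lowers the density of missing points by less than $1/(2m)$. The density in $S^j$ is $1$, so every box has density at least $1/2$.

At least $2^{j-1}k$ points are therefore missing, which requires at least $(2^{j-1}-1)k$ further deletions. The reduction thus holds with $\Gamma=2^{j-2}$.

For the first claim of (c), take $j$ to be a large constant times $\log m$. For the second, take $j=\lceil m^{\beta/2}\rceil$, where we may assume $\beta\le1$. ∎

## 6. Related Work

Elastic sensitivity [21] supplies the maximum-frequency metric, the compatibility requirement and the distinction between stored and computed join keys. Restricted sensitivity [6] also exploits bounded degree. The truncation in Lemma 4 is a standard device of this kind, and stronger projections for node privacy appear in [1]. Arapinis, Figueira and Gaboardi [2] study static sensitivity bounds for relational queries, and DP4SQL [8] derives such bounds under flexible privacy policies. Our guarantee is relative to the query's behavior on the given database.

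Instance-specific accuracy for broad classes of functions comes from inverse sensitivity [4], the shifted inverse mechanism [14] and privacy wrappers [28]. Brown et al. [7] obtain polynomial time for monotone statistics in a statistical setting. Consistency of private answers with an underlying table goes back to Barak et al. [5]. Li, Qardaji and Su [26] obtain privacy from sampling and suppression, which discards a fraction of all records. Learning noise directions from the data is related to the private linear span algorithms of Kaplan et al. [23]. Here the integer combinations must also be attainable by deleting rows that interact through joins.

The locality of aggregate queries is due to Hella, Libkin, Nurmonen and Wong [20]. Kuske and Schweikardt [25] use locality to evaluate counting logic on bounded-degree databases. Grohe and Schweikardt [17] show that comparisons between counts can encode arbitrary graphs, and they isolate a tractable fragment. Definition 2 is similar in spirit to their fragment, and Theorem 3(b) adapts their encoding so that it withstands deletions. The use of sunflowers to find equal subset sums follows Erdős and Sárközy [13]. The covering argument in Theorem 3(a) follows the analysis of Min-Rep [24].

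## 7. Conclusion

At bounded join-key frequency, the queries of Definitions 1 and 2 can be answered privately in polynomial time by deleting a number of rows independent of the database size. That number is polynomial in the maximum frequency for key-join queries and exponential for general queries. Under the stated complexity assumptions, neither form can be improved within our running time. Whether useful subclasses admit small exponents, and time polynomial in the frequency, remains open.

## References

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] M. Arapinis, D. Figueira, M. Gaboardi. Sensitivity of counting queries. ICALP, 2016.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.

[4] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

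[5] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. PODS, 2007.

[6] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.

[7] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[8] A. Cascio, K. Tong, D. Kifer, Z. Ding, D. Zhang. DP4SQL: differentially private SQL with flexible privacy policies. arXiv:2606.07883, 2026.

[9] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD, 2022.

[10] W. Dong, K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. PODS, 2022.

[11] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

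[12] P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.

[13] P. Erdős, A. Sárközy. Arithmetic progressions in subset sums. Discrete Mathematics, 1992.

[14] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.

[15] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.

[16] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.

[17] M. Grohe, N. Schweikardt. First-order query evaluation with cardinality conditions. PODS, 2018; revised version arXiv:1707.05945.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

[20] L. Hella, L. Libkin, J. Nurmonen, L. Wong. Logics with aggregate operators. JACM, 2001.

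[21] N. Johnson, J. P. Near, D. Song. Towards practical differential privacy for SQL queries. PVLDB 11(5), 2018.

[22] R. Kannan. Minkowski's convex body theorem and integer programming. Mathematics of Operations Research, 1987.

[23] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC, 2025.

[24] G. Kortsarz. On the hardness of approximating spanners. Algorithmica, 2001.

[25] D. Kuske, N. Schweikardt. First-order logic with counting. LICS, 2017.

[26] N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. ASIACCS, 2012.

[27] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[28] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[29] R. Raz. A parallel repetition theorem. SIAM J. Computing, 1998.
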